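# THE OPTIMAL q-CONDITION NUMBER OF RANDOM MATRICES WITH I.I.D. ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the ratio $\kappa_q$ of the largest and smallest $q$-singular values can be for a random matrix with i.i.d. real entries. The law of the entries is arbitrary and may depend on the dimensions. For $0<q\le 1$ and large $n$, every such $n\times n$ matrix satisfies $\kappa_q\ge c(n\log n)^{1/q}$ with probability at least $1-\delta$, where $c$ depends only on $q$ and $\delta$. Sparse sign matrices attain this order. We also find the optimal order for square matrices when $1<q\le\infty$. For $m\times n$ matrices with $0<q\le1$ and $m$ at least a large constant times $n$, the optimal order is $(1+n\log n/m)^{1/q-1/2}$.

## 1. Introduction

Random matrices have served as test cases for numerical inversion since von Neumann and Goldstine'1947, [21]. The Euclidean condition number of an $n\times n$ Gaussian matrix has order $n$ (cf. Edelman'1988, [6]). Rudelson and Vershynin'2008, [16], [17] extended this to centered entries with a bounded fourth moment. For later work on the lower bound, see Tatarko'2018, [19], on the smallest singular value under a finite variance assumption, and Litvak, Tikhomirov and Tomczak-Jaegermann'2019, [12], on sub-Gaussian matrices. Gregoratti and Maran'2020, [8] allow i.i.d. rows with any law, and show that the condition number has infinite expectation in each fixed dimension.

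Lai and Liu'2015, [11] considered these questions in the $\ell_q$-quasinorm. For an $m\times n$ matrix $A$ with $m\ge n$ and for $0<q\le\infty$, let

$$s_1^{(q)}(A)=\sup_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q},\qquad s_n^{(q)}(A)=\inf_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q},\qquad \kappa_q(A)=\frac{s_1^{(q)}(A)}{s_n^{(q)}(A)},$$

with $\kappa_q(A)=\infty$ if $A$ has rank less than $n$. For $0<q\le1$, $m=n$ and a fixed pre-Gaussian law, the estimates of [11] place $\kappa_q(A)$ between the orders $n^{1/q+1/2}$ and $n^{2/q}$. Their constants depend on the law.

In this paper we determine how much can be gained by choosing the law freely for each size of the matrix. We assume no moments, no centering and no anti-concentration. Put

$$\Phi_q(n)=\begin{cases}(n\log n)^{1/q},&0<q\le1,\\ n(\log n)^{|1/q-1/2|},&1<q<\infty,\\ n\log n,&q=\infty.\end{cases}$$

A *sign matrix of density $p$* has i.i.d. entries equal to $1,-1,0$ with probabilities $p/2,p/2,1-p$. Below, $C_0$ and $C_1$ are sufficiently large absolute constants. Our first two results concern square matrices.

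**Theorem 1.1** (Lower tail probability of the $q$-condition number, square case). *Let $0<q\le\infty$ and $0<\delta<1$. There are $c>0$ and $n_0$, depending only on $q$ and $\delta$, such that every $n\times n$ matrix $A$ with i.i.d. real entries and $n\ge n_0$ satisfies*

$$\mathbb P\big(\kappa_q(A)\le c\,\Phi_q(n)\big)\le\delta .$$

**Theorem 1.2** (Upper tail probability of the $q$-condition number, square case). *Let $0<q\le\infty$ and $0<\delta<1$. There are $C$ and $n_0$, depending only on $q$ and $\delta$, such that for $n\ge n_0$ the $n\times n$ sign matrix $A$ of density $C_0\log n/n$ satisfies*

$$\mathbb P\big(\kappa_q(A)> C\,\Phi_q(n)\big)\le\delta .$$

In particular, the best $\ell_1$ condition number of an i.i.d. ensemble has order $n\log n$. The exponent of the logarithm jumps at $q=1$. Identical distribution cannot be dropped, since the identity matrix has independent entries.

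For tall pre-Gaussian matrices, Theorems 1.5 and 5.1 of [11] state that $s_n^{(q)}(A)\ge\gamma m^{1/q}$ once $m/n$ exceeds a constant. This would make $\kappa_q(A)$ bounded. However, $\gamma$ cannot be independent of $n$: for centered entries of variance one, the vector $x=(1,\dots,1)$ gives $\mathbb E\,s_n^{(q)}(A)^q\le mn^{q/2-1}$. The next two theorems show that some law gives a bounded $q$-condition number exactly when $m$ is at least of order $n\log n$.

**Theorem 1.3** (Lower tail probability of the $q$-condition number, tall case). *Let $0<q\le1$ and $0<\delta<1$. There are $c>0$ and $n_0$, depending only on $q$ and $\delta$, such that every $m\times n$ matrix $A$ with i.i.d. real entries and $m\ge n\ge n_0$ satisfies*

$$\mathbb P\Big(\kappa_q(A)\le c\Big(1+\frac{n\log n}{m}\Big)^{1/q-1/2}\Big)\le\delta .$$

**Theorem 1.4** (Upper tail probability of the $q$-condition number, tall case). *Let $0<q\le1$ and $m\ge C_1n$, and let $A$ be the $m\times n$ sign matrix of density $C_0\log n/m$. For some $C$ depending only on $q$,*

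$$\mathbb P\Big(\kappa_q(A)> C\Big(1+\frac{n\log n}{m}\Big)^{1/q-1/2}\Big)\to0$$

*as $n\to\infty$, uniformly in $m$.*

We do not determine the optimal order for $n<m<C_1n$.

The main difficulty is Theorem 1.1 for $q\le1$. It requires a lower bound on the largest coordinate of the unit normal to $n-1$ columns. For a fixed sub-Gaussian law, Nguyen and Vu'2018, [14] proved the upper bound $O(\sqrt{\log n/n})$ and the asymptotic normality of the coordinates. We need a lower bound of the same order even when a column has only about $\log n$ nonzero entries. We obtain it by a volume argument in Theorem 3.1.

The closest result to Theorem 1.2 that we know in the literature is due to Basak and Rudelson'2017, [4]. At this density it gives $\kappa_2(A)\le n^{1+O(1/\log\log n)}$. For $q=1$ and $m$ at least a large multiple of $n\log n$, Theorem 1.4 follows from the expander estimates of Berinde, Gilbert, Indyk, Karloff and Strauss'2008, [5].

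After the preliminaries, Section 3 treats normal vectors. The lower bounds are proved in Section 4 and their sharpness in Section 5.

## 2. Preliminaries

Throughout, $L=\log n$ and $n$ is large. We write $|\cdot|$ for the Euclidean norm or the cardinality, $B_E$ for the Euclidean unit ball of a subspace $E$, and $\omega_k$ for the volume of $B^k=B_{\mathbb R^k}$. The letter $g$ denotes a standard Gaussian vector. The columns of $A$ are $A_j$. The rows of a matrix $W$ are $w_i$, and $W_T$ is its restriction to the rows in $T$. All $o(1)$ terms are uniform in the law of the entries. It suffices to prove each estimate with $\delta$ replaced by a quantity that tends to zero with $\delta$.

We have $s_1^{(q)}(A)\ge\max_j\|A_j\|_q$, with equality for $q\le1$ (cf. [11, Lemma 2.1]). For invertible $A$,

$$s_n^{(q)}(A)=1/s_1^{(q)}(A^{-1}),\qquad \kappa_q(A)=\kappa_{q'}(A^\top)\quad\text{if }q\ge1\text{ and }1/q+1/q'=1 .$$

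Hence we may assume $q\le2$ in Theorems 1.1 and 1.2.

Besides the usual concentration inequalities, we use four classical results (cf. [15], [20] for the first three).

* *Santaló's inequality.* A symmetric convex body $H\subset\mathbb R^k$ satisfies $\operatorname{vol}H\cdot\operatorname{vol}H^\circ\le\omega_k^2$.
* *Sudakov's inequality.* A bounded set $S\subset\mathbb R^k$ can be covered by $\exp(Cw^2/r^2)$ balls of radius $r$, where $w=\mathbb E\sup_{z\in S}\langle g,z\rangle$.
* *The Vapnik–Chervonenkis inequality.* With probability at least $1-e^{-n}$, the empirical measure of $m$ i.i.d. vectors in $\mathbb R^n$ differs from their law by at most $C\sqrt{n/m}$ on all closed half-spaces.
* *The geometric Brascamp–Lieb inequality* (cf. [2], [3]). Let $P$ be the orthogonal projection onto a subspace $V\subset\mathbb R^n$. Let $V^k$ be the space of $n\times k$ matrices with columns in $V$, with the Hilbert–Schmidt norm. For measurable $f_i\ge0$,

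$$\int_{V^k}\prod_i f_i\big(w_i/\sqrt{P_{ii}}\big)^{P_{ii}}\,dW\le\prod_i\Big(\int_{\mathbb R^k}f_i\Big)^{P_{ii}},\tag{2.1}$$

where indices with $P_{ii}=0$ are omitted.

The first lemma shows that a bound on the columns forces moment bounds on the entries.

**Lemma 2.1.** *Let $0<q\le2$ and $m\ge n$. Suppose that i.i.d. copies $\xi_i$ of $\xi$ satisfy $\mathbb P(\sum_{i\le m}|\xi_i|^q>L)\le n^{-1/2}$. Then, for $1\le t\le L$ and $r\ge q$,*

$$\mathbb P(|\xi|^q>t)\le \frac{CL}{m}e^{-t/4},\qquad \mathbb E|\xi|^r\mathbf 1_{\{|\xi|^q\le L\}}\le \frac{C_{q,r}L}{m}.$$

*Proof.* Put $\alpha=\mathbb P(|\xi|^q>t)$ and $l=\lceil L/t\rceil\le 2L/t$. Split the indices into $l$ groups of size at least $m/(2l)$. The sum exceeds $L$ if every group contains a term larger than $t$. Thus $1-e^{-\alpha m/(2l)}\le e^{-L/(2l)}\le e^{-t/4}$, which gives the first bound.

The variance of $\sum_i\min(|\xi_i|^q,1)$ is at most its mean. By Chebyshev's inequality and the hypothesis, this mean is at most $2L$. Integrating the first bound now gives the second. □

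Call a random vector $x$ *$\sigma$-regular* if its coordinates are independent, have variance one, and are bounded by $1/\sigma$ in absolute value. They need not be centered. For a matrix $W$ and $t>0$, define

$$Q(W,t)=\sup_z\mathbb E\exp\big(-|W^\top x-z|^2/(2t^2)\big).$$

Symmetrization and the inequality $\cos u\le1-u^2/4$ on $[-2,2]$ show that the characteristic function of each coordinate satisfies $|\varphi(u)|\le e^{-u^2/4}$ for $|u|\le\sigma$. Since $e^{-|z|^2/2}=\mathbb Ee^{\mathrm i\langle g,z\rangle}$, we obtain

$$Q(W,1)\le\mathbb E\exp\Big(-\frac14\sum_i\langle g,w_i\rangle^2\mathbf 1_{\{|\langle g,w_i\rangle|\le\sigma\}}\Big).\tag{2.2}$$

**Lemma 2.2** (Small ball estimate). *For every $\rho\in(0,1]$ there is $\gamma>0$ with the following property. Let $x$ be $\sigma$-regular. Suppose that $W_T$ has $r$ singular values at least $a>0$, and that $|w_i|\le\gamma a\sigma$ for $i\in T$. Then $Q(W,a\rho)\le(C\rho)^r$, where $C$ is absolute.*

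*Proof.* Condition on the coordinates outside $T$, and replace $W_T$ by the matrix of its first $r$ left singular vectors. The rows of that matrix have norms at most $|w_i|/a$. We may therefore assume that $a=1$, $W^\top W=I_r$, and $|w_i|\le\gamma\sigma$ for all $i$.

Write $Wg=u+v$, where $u$ retains the coordinates of modulus greater than $\rho\sigma$. By (2.2), $Q(W,\rho)\le\mathbb Ee^{-|v|^2/(4\rho^2)}$. Choose $R=R(\rho)$ so that $\mathbb P(|g|>R\sqrt r)\le\rho^r$ for all $r$. If $|g|\le R\sqrt r$, then $u$ belongs to

$$\mathcal U=\{u:\ |u|\le R\sqrt r,\ \|u\|_1\le R^2r/(\rho\sigma)\}.$$

To estimate the Gaussian width of $W^\top\mathcal U$, split the coordinates of $Wg$ at the level $\sqrt\gamma\,\sigma$. Since $\sum_i\mathbb E\langle g,w_i\rangle^4\le3\gamma^2\sigma^2r$, we get

$$\mathbb E\sup_{u'\in\mathcal U}\langle Wg,u'\rangle\le\sqrt\gamma\,r\big(R^2/\rho+\sqrt3R\big)\le\rho r$$

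for small $\gamma$. By Sudakov's inequality, $W^\top\mathcal U$ is covered by $e^{Cr}$ fixed balls of radius $\rho\sqrt r$.

Now $g=W^\top u+W^\top v$. So when $|g|\le R\sqrt r$, one of the centers $z$ satisfies $|v|^2\ge|g-z|^2/2-\rho^2r$. Hence

$$Q(W,\rho)\le\rho^r+e^{C'r}\sup_z\mathbb Ee^{-|g-z|^2/(8\rho^2)}\le\rho^r+e^{C'r}(2\rho)^r.\qquad\square$$

**Lemma 2.3.** *Let $0<t\le b/4$. Suppose that $|v|\ge b$, $\|v\|_\infty\le h$ and $|u-v|\le t$. If $h/\sigma$ is small enough in terms of $b$ and $t$, then $Q(u,t)\le Ct/b$.*

*Proof.* Let $T=\{i:|u_i|\le2h\}$. Outside $T$ we have $|u_i|\le2|u_i-v_i|$, so $|u_T|\ge b-3t\ge b/4$. Apply Lemma 2.2 with $r=1$. □

## 3. The lower tail probability of the largest coordinate of a normal vector

We shall later condition on most columns of the matrix. We therefore work inside an arbitrary subspace.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $V\subset\mathbb R^n$ be a subspace of dimension $N\ge n^{1/4}$. Let $x_1,\dots,x_{N-1}$ be i.i.d. vectors whose law is at most twice the law of a $\sigma$-regular vector. Put $h=\varepsilon\min(\sigma,\sqrt{L/n})$. Then*

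$$\mathbb P\big(V\cap\{x_1,\dots,x_{N-1}\}^\perp\text{ is spanned by one unit vector }y,\text{ and }\|y\|_\infty\le h\big)\le\delta .$$

The idea is to stop when a subspace of a suitable dimension $k=O(\log n)$ remains. If it contains few vectors with small coordinates, then $y$ is unlikely to be one of them. If it contains many, Santaló's inequality confines the rows of its basis to a small body. Such bases occupy too little volume to be orthogonal to the vectors already exposed.

Excluding approximate eigenvectors of low entropy by counting is an idea used for regular graphs by Backhausz and Szegedy'2019, [1]. Step 1 below is a weighted form of no-gaps delocalization (cf. [18]). The next lemma plays the role of the random rounding nets of Livshyts'2021, [13].

**Lemma 3.1.** *Let the $x_j$ be distributed as in Theorem 3.1. Let $F\subset\mathbb R^n$ be a subspace of dimension $D$, let $\mathcal A\subset F^k$ be bounded, and let $\mathcal A_t$ be its open $t\sqrt k$-neighborhood in $F^k$. If $Q(W,t)\le\beta$ on $\mathcal A_t$ and $1\le l\le D$, then*

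$$\mathbb P\big(\exists W\in\mathcal A:\ W^\top x_j=0\text{ for all }j\le l\big)\le\delta+\big(C_\delta\sqrt D/t\big)^{kD}\beta^{\,l-1}\operatorname{vol}\mathcal A_t .$$

*Proof.* Let $P_F$ be the projection onto $F$. We have $\mathbb E|P_F(x_j-x_1)|^2\le8D$. So $\sum_{j\le l}|P_F(x_j-x_1)|^2\le8D^2/\delta$ with probability at least $1-\delta$. Consider

$$J=\int_{\mathcal A_t}\exp\Big(-\frac1{2t^2}\sum_{j=2}^l|W^\top(x_j-x_1)|^2\Big)\,dW .$$

Conditioning on $x_1$ gives $\mathbb EJ\le(2\beta)^{l-1}\operatorname{vol}\mathcal A_t$.

Let $U$ be uniform in the ball $\mathcal B\subset F^k$ of radius $t\sqrt k$. Then $\mathbb E|U^\top z|^2\le kt^2|P_Fz|^2/D$ for every $z$. Suppose that the bound on the sum holds and that some $W\in\mathcal A$ annihilates $x_1,\dots,x_l$. Jensen's inequality on $W+\mathcal B$ gives

$$J\ge e^{-4kD/\delta}\operatorname{vol}\mathcal B\ge e^{-4kD/\delta}(2t/\sqrt D)^{kD}.$$

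The claim follows from Markov's inequality. □

*Proof of Theorem 3.1.* We choose small constants $b,a,\rho,\varepsilon$ in this order, each depending only on $\delta$ and the preceding ones. Put $b'=(b/3)^8/2$.

Let $P$ be the projection onto $V$. The weights $\lambda_i=P_{ii}/N$ define a probability measure $\lambda$ on $\{1,\dots,n\}$. Choose $\lambda_*$ so that both

$$I_-=\{i:\lambda_i\le\lambda_*\}\quad\text{and}\quad I_+=\{i:\lambda_i\ge\lambda_*\}$$

have $\lambda$-measure at least $1/2$. Then $\lambda_*\ge1/(2n)$ and $|I_+|\le1/\lambda_*$. Set

$$k=\big\lceil h^2/(\varepsilon\lambda_*)\big\rceil\le2\varepsilon L+1,\qquad E_0=V\cap\{x_1,\dots,x_{N-k}\}^\perp .$$

Note that $k=o(N)$, and that $\dim E_0=k$ on the event in the theorem.

For a subspace $E\subset V$, let $\mathcal K_E=\{v\in E:|v|\le1,\ \|v\|_\infty\le h\}$. We say that $E$ *has no gaps* if

$$|v_T|>a\quad\text{whenever } v\in\mathcal K_E,\ |v|\ge b'\text{ and }\lambda(T)\ge1/4 .$$

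A $k$-dimensional $E$ is *rich* if $\operatorname{vol}(\mathcal K_E+\rho B_E)\ge b^k\omega_k$.

*Step 1: $E_0$ has no gaps with probability at least $1-\delta-o(1)$.* Let $\mathcal A$ consist of the $v\in V$ with $b'\le|v|\le1$ and $\|v\|_\infty\le h$ such that $|v_T|\le a$ for some $T$ with $\lambda(T)\ge1/4$. By Lemma 2.3, $Q(u,a)\le Ca/b'$ on $\mathcal A_a$. The function

$$f(s)=e^{-Ns^2}\max\big(1,\ a^{-1}e^{-Ns^2/a^2}\big)$$

has integral at most $2\sqrt{\pi/N}$. Each $u\in\mathcal A_a$ has $|u|\le2$, and $|u_T|\le2a$ for some $T$ as above. Therefore

$$\prod_if\big(u_i/\sqrt{P_{ii}}\big)^{P_{ii}}\ge e^{-8N}a^{-N/4}.$$

By (2.1), $\operatorname{vol}\mathcal A_a\le(Ca^{1/4}/\sqrt N)^N$. Lemma 3.1, applied to single vectors, gives

$$\mathbb P(E_0\cap\mathcal A\ne\emptyset)\le\delta+(C_\delta a^{-3/4})^N(Ca/b')^{N-k-1}=\delta+o(1)$$

if $a$ is small enough.

If $h^2/\lambda_*<a^2$, every vector with $\|y\|_\infty\le h$ has $|y_{I_+}|<a$, and Step 1 completes the proof. So assume $h^2/\lambda_*\ge a^2$. For $\varepsilon\le a^2$ we then have

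$$k\ge a^2/\varepsilon,\qquad k\lambda_*\le2\varepsilon\sigma^2,\qquad |I_+|h^2\le\varepsilon k.\tag{3.1}$$

*Step 2: the case in which $E_0$ is not rich.* Condition on $x_1,\dots,x_{N-k}$, and suppose that $E_0$ has dimension $k$ and is not rich. Apply Lemma 3.1 in $F=E_0$ to the unit vectors of $\mathcal K_{E_0}$ and the remaining $k-1$ random vectors, with $t=\rho$. By Lemma 2.3, we may take $\beta=C\rho$. The event in the theorem thus has conditional probability at most

$$\delta+(C_\delta\sqrt k/\rho)^k(C\rho)^{k-2}b^k\omega_k\le\delta+(C'_\delta b)^k\rho^{-2}.$$

Here $C'_\delta$ depends only on $\delta$, and we fix $b\le1/(2C'_\delta)$. By (3.1), the bound is at most $2\delta$ when $\varepsilon$ is small.

*Step 3: $E_0$ is rich and has no gaps with probability at most $\delta+o(1)$.* Now let $\mathcal A\subset V^k$ consist of the matrices with orthonormal columns whose span is rich and has no gaps. Take $\widetilde W=W+U\in\mathcal A_\rho$, where $W\in\mathcal A$ has span $E$ and $\|U\|_{HS}\le\rho\sqrt k$. We estimate first $Q(\widetilde W,\rho)$ and then $\operatorname{vol}\mathcal A_\rho$.

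Let $T=\{i\in I_-:|\widetilde w_i|^2\le16k\lambda_*\}$. Since $\|\widetilde W\|_{HS}^2\le4k$, at most $1/(4\lambda_*)$ indices of $I_-$ are omitted. Hence $\lambda(T)\ge1/4$.

We claim that $W_T$ has at least $7k/8$ singular values greater than $a/4$. Otherwise $|u_T|\le a|u|/4$ on a subspace $E'\subset E$ of dimension $j>k/8$. The body $\mathcal K'=\mathcal K_E+\rho B_E\subset2B_E$ is symmetric and convex, so its central section is the largest one parallel to $E'$. Therefore

$$b^k\omega_k\le2^k\omega_{k-j}\operatorname{vol}_j(\mathcal K'\cap E').$$

We have $\omega_j\omega_{k-j}\le2^{k/2}\omega_k$. If $\mathcal K'\cap E'$ were contained in $2b'B_E$, the right side would be at most $(b/3)^k2^{3k/2}\omega_k<b^k\omega_k$. So some $u\in\mathcal K'\cap E'$ has $|u|>2b'$. A vector $v\in\mathcal K_E$ within distance $\rho$ of $u$ then has $|v|\ge b'$ and $|v_T|\le a/2+\rho\le a$. This contradicts the absence of gaps and proves the claim.

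At most $k/8$ singular values of $U$ exceed $\sqrt8\rho$. For small $\rho$, it follows that $\widetilde W_T$ has at least $3k/4$ singular values at least $a/8$. By (3.1), its rows have norm at most $\sqrt{32\varepsilon}\,\sigma$. Lemma 2.2 gives

$$Q(\widetilde W,\rho)\le(C\rho/a)^{3k/4}.\tag{3.2}$$

For the volume, fix a $\rho$-net of $B^k$ with at most $(3/\rho)^k$ points. Let $\Omega=W^\top\mathcal K_E$, let $\Theta$ be the set of net points within distance $\rho$ of $\Omega$, and put $H=\operatorname{conv}(\pm\Theta)+2\rho B^k$. Then

$$\Omega+\rho B^k\subset H\subset\Omega+3\rho B^k .$$

There are at most $2^{(3/\rho)^k}\le2^N$ possible bodies $H$, provided $2\varepsilon\log(3/\rho)\le1/5$.

Write $\|w\|_H=\sup_{\theta\in H}\langle w,\theta\rangle$. Richness and Santaló's inequality yield

$$\int_{\mathbb R^k}e^{-\|w\|_H^2}\,dw=\Gamma(k/2+1)\operatorname{vol}H^\circ\le b^{-k}\pi^{k/2}.$$

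Since $|\langle w_i,\theta\rangle|\le h$ for $\theta\in\Omega$, we have $\|\widetilde w_i\|_H\le h+3\rho|w_i|+2|u_i|$. Taking $\varepsilon\le\rho^2$ and using (3.1), we obtain

$$\sum_{i\in I_+}\|\widetilde w_i\|_H^2\le36\rho^2k .$$

Apply (2.1) with $f_i(w)=\exp(-N\|w\|_H^2/\rho^2)$ for $i\in I_+$ and $f_i(w)=\exp(-N|w|^2)$ otherwise. The integrand is at least $e^{-40kN}$ at $\widetilde W$. Since $\lambda(I_+)\ge1/2$ and $\rho\le b$, the right side is at most $(\pi/N)^{kN/2}(\rho/b)^{kN/2}$. Summing over $H$ gives

$$\operatorname{vol}\mathcal A_\rho\le\big(C\sqrt{\rho/(bN)}\big)^{kN}.\tag{3.3}$$

By Lemma 3.1, (3.2) and (3.3), the probability in Step 3 is at most

$$\delta+\big(C_\delta(b\rho)^{-1/2}\big)^{kN}(C\rho/a)^{3k(N-k-1)/4}\le\delta+(C'\rho^{1/5})^{kN},$$

where $C'$ depends only on $\delta$, $b$ and $a$. This is $\delta+o(1)$ for small $\rho$.

The three steps bound the probability in the theorem by $4\delta+o(1)$. □

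## 4. The lower tail probability of the q-condition number

Let $0<q\le2$. In this section constants may depend on $q$ and $\delta$.

We first normalize the entries. Let $Z=\max_j\|A_j\|_q^q$, and choose $M\ge0$ with $\mathbb P(Z<M)\le\delta\le\mathbb P(Z\le M)$. Independence gives $\mathbb P(\|A_1\|_q^q>M)\le\log(1/\delta)/n$. If $M=0$, then $A_1=0$ with probability $1-o(1)$, and we are done. Otherwise we rescale so that $M=L$. Then

$$\mathbb P\big(s_1^{(q)}(A)<L^{1/q}\big)\le\delta,\qquad\mathbb P\big(\|A_1\|_q^q>L\big)\le n^{-1/2},\tag{4.1}$$

and Lemma 2.1 applies to an entry $\xi$.

Let $\bar\xi$ have the law of $\xi$ conditioned on $|\xi|^q\le L$, so that $\mathbb E\bar\xi^2\le CL/m$. Call a column *moderate* if all its entries have modulus at most $L^{1/q}$. Each column is moderate with probability at least $1-n^{-1/2}$. Given the set of moderate columns, their entries are independent copies of $\bar\xi$.

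### 4.1. The tall random matrix case

*Proof of Theorem 1.3.* With probability $1-o(1)$, there are at least $n/2$ moderate columns. Condition on their indices. Let $x$ have independent random signs at these indices and zeros elsewhere. Then

$$\mathbb E\|Ax\|_q^q\le m(n\mathbb E\bar\xi^2)^{q/2}\le Cm(nL/m)^{q/2},\qquad\|x\|_q^q\ge n/2 .$$

By Markov's inequality, $s_n^{(q)}(A)^q\le CL(nL/m)^{q/2-1}$ with probability at least $1-\delta-o(1)$. Combine this with (4.1) and $\kappa_q\ge1$. □

### 4.2. The square random matrix case

Let $m=n$ and $\sigma_0^2=\operatorname{Var}\bar\xi\le CL/n$. If $\sigma_0=0$, the first two columns coincide with probability $1-o(1)$. So we assume $\sigma_0>0$.

A typical column need not satisfy the hypothesis of Theorem 3.1 with a useful value of $\sigma$. The next lemma shows that about $\sqrt n$ of the columns do.

**Lemma 4.1.** *The law of a column is at least $n^{-1/2}\nu$ for a probability measure $\nu$ that is at most twice the law of a nonzero multiple of a $\sigma$-regular vector, where $\sigma\ge c\sigma_0$.*

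*Proof.* A vector with i.i.d. coordinates of variance $v>0$ bounded by $t$ is a multiple of a $(\sqrt v/t)$-regular vector. By Lemma 2.1, $\mathbb P(|\xi|>1)=o(1)$, and there is a constant $t_0\ge2$ with $\mathbb P(|\xi|>t_0)\le L/(10n)$. In particular, $\mathbb P(|\xi|\le t_0)^{-n}\le n^{1/5}$.

Let $\mu_0$ be the law of $\xi$ given $|\xi|\le t_0$. Centering $\bar\xi$ at the mean of $\mu_0$ shows that

$$\sigma_0^2\le\operatorname{Var}\mu_0+8\,\mathbb E\xi^2\mathbf 1_{\{t_0<|\xi|\le L^{1/q}\}} .$$

If $\operatorname{Var}\mu_0\ge\sigma_0^2/2$, take $\nu=\mu_0^{\otimes n}$.

Otherwise consider the sets $J_t=\{u:t<|u|\le\min(2t,L^{1/q})\}$ for $t=t_0,2t_0,4t_0,\dots$. Since $\sum1/t\le1$, one of the probabilities $\alpha=\mathbb P(\xi\in J_t)$ satisfies $\alpha t^3\ge\sigma_0^2/64$. Lemma 2.1 gives $\alpha t^6\le CL/n$. Consequently,

$$\alpha\ge c\theta\sigma_0^2,\qquad\text{where }\theta=n\sigma_0^2/L\le C .$$

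Let $\mu_1$ be the law of $\xi$ given $\xi\in J_t$. Put $\mu=(1-\beta)\mu_0+\beta\mu_1$, where $\beta=c_1\sigma_0^2$ and $c_1$ is a small constant. The measure $\mu$ is supported in $[-2t,2t]$. It has mass at least $1/4$ on $[-1,1]$, and mass $\beta$ on $J_t$, which lies at distance at least $t/2$ from this interval. Its variance is therefore at least $c\beta t^2$.

Let $\nu$ be $\mu^{\otimes n}$ conditioned on having at most $2\beta n$ coordinates in $J_t$. By Markov's inequality, $\nu\le2\mu^{\otimes n}$. The density of $\nu$ with respect to the law of a column is at most

$$2n^{1/5}\max(1,\beta/\alpha)^{2\beta n}\le2n^{1/5}\exp\big(2c_1L\,\theta\log_+(C/\theta)\big).$$

Since $\theta\log_+(C/\theta)$ is bounded, this is at most $n^{1/2}$ for small $c_1$. □

Let $B$ consist of the first $n-1$ columns of $A$. Let $y$ be a unit vector orthogonal to them, chosen as a measurable function of $B$. Let $A_n'$ be an independent copy of $A_n$.

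**Lemma 4.2.** *With probability at least $1-3\delta-o(1)$, either $\operatorname{rank}B<n-1$, or*

$$\|y\|_\infty\ge c\sigma_0\quad\text{and}\quad|\langle y,A_n'\rangle|\le C\sigma_0 .$$

*Proof.* By Lemma 4.1, we may generate $B$ as follows. Mark each column independently with probability $n^{-1/2}$. Draw the marked columns from $\nu$ and the others from the complementary law.

With probability $1-o(1)$, at least $n^{1/4}$ columns are marked. Condition on the marks and on the unmarked columns. If these columns are linearly dependent, then $\operatorname{rank}B<n-1$. Otherwise, the dimension of their orthogonal complement $V$ exceeds the number of marked columns by one. Theorem 3.1 then gives the first estimate, since $\min(\sigma,\sqrt{L/n})\ge c\sigma_0$.

For the second estimate, let $e=(\mathbb E\bar\xi,\dots,\mathbb E\bar\xi)$. With probability $1-o(1)$, the column $A_n'$ and at least $n/2$ columns of $B$ are moderate. Condition on which columns are moderate. The average of the moderate columns of $B$ is $e+z$, where $\mathbb E|z|^2\le2\sigma_0^2$. This average is orthogonal to $y$, so $|\langle y,e\rangle|\le|z|$. Also $\mathbb E\langle y,A_n'-e\rangle^2=\sigma_0^2$ by independence. Apply Markov's inequality to both terms. □

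*Proof of Theorem 1.1.* Let $A'=[B,A_n']$. Suppose that $A$ and $A'$ are both invertible. The last row of $A'^{-1}$ is $y^\top/\langle y,A_n'\rangle$, so

$$A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}=\frac{xy^\top}{\langle y,A_n'\rangle},\qquad x=A^{-1}A_n'-e_n .$$

The vector $(A^{-1}A_n',-1)$ spans the kernel of $[B,A_n,A_n']$, whose columns are exchangeable. Call a coordinate of a vector *large* if fewer than $\delta n$ other coordinates have at least its modulus. Any vector has at most $\delta n+1$ large coordinates. By exchangeability, the probability that the kernel is a line whose last coordinate is large is at most $\delta+o(1)$. Outside this event, $\|x\|_q^q\ge\delta n-1$.

For $q\le1$, we have $s_1^{(q)}(xy^\top)=\|x\|_q\|y\|_\infty$. For $1<q\le2$, we have $s_1^{(q)}(xy^\top)=\|x\|_q\|y\|_{q'}\ge\|x\|_qn^{1/2-1/q}$. Now use Lemma 4.2 and $\sigma_0\le C\sqrt{L/n}$. Outside an event of probability $5\delta$, invertibility of both matrices implies

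$$s_1^{(q)}(A^{-1}-A'^{-1})\ge c\Psi,\qquad \Psi=\begin{cases}n^{1/q},&q\le1,\\ n/\sqrt L,&1<q\le2.\end{cases}$$

Let $\mathcal F$ be the event that $A$ is invertible and $s_1^{(q)}(A^{-1})\le c'\Psi$. Define $\mathcal F'$ in the same way for $A'$. For small $c'$, the quasi-triangle inequality gives $\mathbb P(\mathcal F\cap\mathcal F')\le5\delta$. Given $B$, the two events are independent and equally likely. Hence

$$\mathbb P(\mathcal F)^2\le\mathbb E\big[\mathbb P(\mathcal F\mid B)^2\big]=\mathbb P(\mathcal F\cap\mathcal F')\le5\delta .$$

By (4.1), $\kappa_q(A)>c'L^{1/q}\Psi=c'\Phi_q(n)$ with probability at least $1-\delta-\sqrt{5\delta}$. □

## 5. The upper tail probability of the q-condition number

In this section $A$ is the sign matrix of density $p=d/m$, where $d=C_0L$. By Chernoff's inequality, with probability $1-o(1)$ every column has at most $21d/20$ nonzero entries. On this event,

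$$s_1^{(q)}(A)\le(2d)^{1/q}\qquad(0<q\le1).\tag{5.1}$$

### 5.1. The tall random matrix case

We combine the expansion argument of [5] with the small ball method of Koltchinskii and Mendelson'2015, [10].

*Proof of Theorem 1.4.* Put $\gamma=1/20$ and $k=\min(n,\lfloor\gamma/(2p)\rfloor)$. For a set $S$ of columns, let $\Gamma(S)$ be the set of rows having a nonzero entry in $S$. If $|S|\le2k$, then $|\Gamma(S)|$ is binomial with mean at least $(1-\gamma/2)d|S|$. By Chernoff's inequality and a union bound, with probability $1-o(1)$,

$$|\Gamma(S)|\ge(1-\gamma)d|S|\quad\text{for all }S\text{ with }|S|\le2k.\tag{5.2}$$

Assume (5.2), the bound on the columns, and the conclusion of the Vapnik–Chervonenkis inequality for the rows. Let $\|x\|_q=1$, and order the columns so that $|x_1|\ge|x_2|\ge\cdots$. Divide them into consecutive blocks $S_0,S_1,\dots$ of size $k$, the last possibly shorter.

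*Case 1: $\|x_{S_0}\|_q^q\ge1/2$.* Let $n_j$ count the rows whose first nonzero entry lies in column $j$. By (5.2) and summation by parts,

$$\sum_{j\le k}n_j|x_j|^q\ge(1-\gamma)d\|x_{S_0}\|_q^q .$$

For $l\ge1$, the number of nonzero entries in $\Gamma(S_0)\times S_l$ is at most

$$(1+\gamma)d|S_l|-\big(|\Gamma(S_0\cup S_l)|-|\Gamma(S_0)|\big)\le4\gamma dk .$$

Also $|x_j|^q\le\|x_{S_{l-1}}\|_q^q/k$ for $j\in S_l$. In each row of $\Gamma(S_0)$, keep the first nonzero term and subtract the others, using the subadditivity of $|\cdot|^q$. This gives

$$\|Ax\|_q^q\ge\sum_{j\le k}\big(2n_j-(1+\gamma)d\big)|x_j|^q-4\gamma d\ge(1-3\gamma)\frac d2-4\gamma d\ge \frac d5 .$$

*Case 2: $z=x_{S_0^c}$ has $\|z\|_q^q>1/2$.* Then $k<n$, so $pk\ge\gamma/4$. Put $t=\sqrt p\,|z|$. By Hölder's inequality, $t^q\ge p^{q/2}n^{q/2-1}/2$.

Let $R$ be an independent copy of a row. We claim that $\sum_jR_j^2x_j^2\ge t^2/2$ with probability at least an absolute constant. If $\|z\|_\infty\ge t$, it suffices that $R$ have a nonzero entry in $S_0$. Otherwise $\sum_jR_j^2z_j^2$ has mean $t^2$ and variance at most $t^4$, and the Paley–Zygmund inequality applies.

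Applying the Paley–Zygmund inequality to the signs of $R$, we get $\mathbb P(|\langle R,x\rangle|\ge t/3)\ge c$ with $c$ absolute. This event is a disjoint union of two half-spaces. If $C_1$ is large, at least $cm/2$ rows of $A$ lie in it. Hence

$$\|Ax\|_q^q\ge c'mt^q\ge c''d(pn)^{q/2-1}.$$

The two cases and (5.1) give $\kappa_q(A)^q\le C\max(1,pn)^{1-q/2}$, as required. □

### 5.2. The square random matrix case

Let $m=n$ and $X=A/\sqrt d$. We control the resolvent on successively smaller scales. This scheme comes from the proofs of local laws; see Erdős, Schlein and Yau'2009, [7], and, at logarithmic sparsity, He, Knowles and Marcozzi'2019, [9]. We need only one-sided estimates up to constants, and these can be carried down to the scale $1/n$.

Put $K=320$. For a positive semidefinite matrix $H$ of size $n$ or $n-1$, write

$$\tau(H)=\frac1n\operatorname{tr}H,\qquad\Delta(H)=\frac1n\sum_i(H_{ii}-K)_+ .$$

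**Lemma 5.1.** *Let $x$ have independent coordinates distributed as the entries of $X$. If $\|H\|\le1/\eta$ and $\tau(H)-2\Delta(H)\ge1/10$, then*

$$\mathbb P(x^\top Hx\le2/K)\le Ce^{-c\min(d,n\eta)},$$

*where $c$ and $C$ are absolute and do not depend on $C_0$.*

*Proof.* Let $\phi(u)=\min(|u|,(R-|u|)_+)$, and define $F\ge0$ by $F(g)^2=n^{-1}\sum_i\phi((H^{1/2}g)_i)^2$. For a large absolute constant $R$,

$$\mathbb EF^2\ge\frac1{2n}\sum_iH_{ii}\mathbf 1_{\{H_{ii}\le2K\}}\ge\frac{\tau(H)-2\Delta(H)}2\ge\frac1{20}.$$

The function $F$ is $(n\eta)^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb P(F^2\le1/40)\le Ce^{-cn\eta}$.

The vector $\sqrt n\,x$ is $\sqrt p$-regular. For $0<\theta\le d/R^2$, inequality (2.2) with $W=\sqrt{\theta/n}\,H^{1/2}$ yields

$$\mathbb Ee^{-\theta x^\top Hx/2}\le\mathbb Ee^{-\theta F^2/4}\le e^{-\theta/160}+Ce^{-cn\eta}.$$

Apply Markov's inequality with $\theta=\min(d/R^2,cn\eta)$. □

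For any matrix $Y$, let $G_Y(\eta)=\eta(Y^\top Y+\eta^2I)^{-1}$. We use three elementary facts.

1. We have $\|G_Y(\eta)\|\le1/\eta$, and $G_Y(\eta)\preceq tG_Y(t\eta)$ for $t\ge1$.
2. If $x$ is the $j$-th column of $Y$ and $Z$ consists of the other columns, Schur's formula gives $1/(G_Y)_{jj}=\eta+x^\top G_{Z^\top}x$.
3. Deleting a row or a column of $Y$ changes $G_Y$, padded with zeros if necessary, by a semidefinite matrix of rank at most one and norm at most $1/\eta$. So $\tau(G_Y)$ and $\Delta(G_Y)$ change by at most $1/(n\eta)$.

Call $\eta$ *dyadic* if $\eta\in\{1,1/2,1/4,\dots\}$. For dyadic $\eta\ge100/n$, let $\mathcal E(\eta)$ be the event that

$$\tau(G)\ge1/5\quad\text{and}\quad\Delta(G)\le1/(4n\eta')$$

for both $G=G_X(\eta')$ and $G=G_{X^\top}(\eta')$, and for all dyadic $\eta'\ge\eta$. These two matrices have the same trace.

**Lemma 5.2.** *Let $Y$ be $X$, $X^\top$, or $X^\top$ with one fixed row deleted. Let $\eta\ge100/n$ be dyadic, $\eta/2\le\zeta\le1$ and $t\ge1$. Then*

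$$\mathbb P\big(\mathcal E(\eta),\ G_Y(\zeta)_{jj}>Kt\big)\le Ce^{-ctn\zeta}+Cn^{-10},\tag{5.3}$$

$$\mathbb P\big(\mathcal E(\eta),\ \Delta(G_Y(\zeta))>1/(4n\zeta)\big)\le C(n\zeta)^{-2},\tag{5.4}$$

$$\mathbb P(\mathcal E(\eta))\ge1-C/(n\eta).\tag{5.5}$$

*Proof.* The event in (5.3) is empty if $t\zeta>1$. Otherwise, fact 1 lets us replace $\zeta$ by $t\zeta$ and assume $t=1$. Choose a dyadic $\eta'\ge\eta$ with $\zeta\le\eta'\le2\zeta$. Facts 1 and 2 give $G_Y(\zeta)_{jj}\le2/(x^\top Hx)$, where $H=G_{Z^\top}(\eta')$ is independent of $x$. On $\mathcal E(\eta)$, fact 3 gives

$$\tau(H)-2\Delta(H)\ge\frac15-\frac7{n\eta}\ge\frac1{10}.$$

Lemma 5.1 proves (5.3) if $C_0$ is large.

The diagonal entries of $G_Y(\zeta)$ are at most $n$. Integrating (5.3) therefore gives

$$\mathbb E\big[\Delta(G_Y(\zeta))\mathbf 1_{\mathcal E(\eta)}\big]\le Ce^{-cn\zeta}+Cn^{-9},$$

and (5.4) follows from Markov's inequality.

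We turn to (5.5). At $\eta=1$ we have $\Delta=0$ and $\tau\ge(1+\|X\|_{HS}^2/n)^{-1}$, so $\mathbb P(\mathcal E(1)^c)\le C/n$. It remains to show that

$$\mathbb P\big(\mathcal E(2\eta)\setminus\mathcal E(\eta)\big)\le C/(n\eta)\qquad(\eta\le1/2),$$

since these bounds form a geometric series. By (5.4), we need only consider the event $\mathcal B$ that both bounds on $\Delta$ hold at the scale $\eta$ while $\tau(G_X(\eta))<1/5$.

Fix $j$, and write $1/G_X(\eta)_{jj}=\eta+x^\top Hx$. On $\mathcal B$ we have $\tau(H)\le1/4$ and $\Delta(H)\le2/(n\eta)$. For a fixed $H$ with these properties, decompose

$$x^\top Hx=\sum_i\min(H_{ii},K)x_i^2+\sum_i(H_{ii}-K)_+x_i^2+\sum_{i\ne l}H_{il}x_ix_l .$$

The first sum exceeds $1/2$ with probability at most $e^{-cd}\le1/n$, by Chernoff's inequality. The second has mean at most $2/(n\eta)$. The third has mean zero and variance at most $2\|H\|_{HS}^2/n^2\le1/(n\eta)$. So $x^\top Hx\le3/2$ except with probability $C/(n\eta)$, and

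$$\mathbb P\big(\mathcal B,\ G_X(\eta)_{jj}<1/2\big)\le C/(n\eta).$$

On $\mathcal B$, at least half of the diagonal entries are less than $1/2$. Summing over $j$ gives $\mathbb P(\mathcal B)\le C/(n\eta)$. □

*Proof of Theorem 1.2.* Fix a large constant $M$, and a dyadic $\eta$ with $M\le n\eta<2M$. Write $\mathcal E=\mathcal E(\eta)$.

Call a unit vector $v$ *spread* if the coordinates with $v_j^2\le6K\eta$ carry at least $1/4$ of its squared norm. If $v$ is a unit vector with $|Yv|\le\eta$, the Cauchy–Schwarz inequality gives $v_j^2\le2\eta\,G_Y(\eta)_{jj}$. If also $\Delta(G_Y(\eta))\le1/(4n\eta)$, then $\sum_j(v_j^2-2K\eta)_+\le1/2$, so $v$ is spread. A spread vector has at least $1/(48K\eta)$ coordinates with $v_j^2\ge1/(8n)$.

We first bound $s_n^{(2)}(X)$ by the distance argument of [16]. Let $y^{(j)}$ be a unit normal to the columns other than $X_j$, chosen as a function of those columns. By (5.4), the probability that $\mathcal E$ holds and $y^{(j)}$ is not spread is at most $C/M^2$. Since $\eta=o(p)$, Lemma 2.2 applies to a spread vector with $r=1$, $a=1/2$, $\rho=M^{-2}$ and $\sigma=\sqrt p$. Hence

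$$\mathbb P\big(\mathcal E,\ |\langle y^{(j)},\sqrt nX_j\rangle|\le3/M^2\big)\le C/M^2 .\tag{5.6}$$

Suppose that $\mathcal E$ holds and that $|Xv|\le1/(M^2n)$ for a unit vector $v$. Then $v$ is spread, and $|v_j|\,|\langle y^{(j)},X_j\rangle|\le|Xv|$ for every $j$. So the event in (5.6) occurs for at least $cn/M$ indices $j$. By Markov's inequality and (5.5), with probability at least $1-C/M$,

$$\mathcal E\text{ holds and }s_n^{(2)}(X)\ge1/(M^2n).$$

Choose $M$ with $C/M\le\delta$. From now on, constants may depend on $q$ and $\delta$.

On this event, $(XX^\top)^{-1}\preceq C(XX^\top+\eta^2I)^{-1}$. With $G=G_{X^\top}(\eta)$, it follows that

$$|A^{-1}e_i|^2\le C\,\frac nd\,G_{ii}\qquad\text{for all }i.\tag{5.7}$$

By (5.3), we may also assume $\max_iG_{ii}\le CL$, at a cost of $o(1)$ in probability.

For $q\le1$, we obtain

$$s_1^{(q)}(A^{-1})\le n^{1/q-1/2}\max_i|A^{-1}e_i|\le Cn^{1/q}.$$

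Together with (5.1), this gives $\kappa_q(A)\le C(nL)^{1/q}$.

For $1<q\le2$, (5.3) gives $\mathbb E[\min(G_{ii},CL)^{q'/2}\mathbf 1_{\mathcal E}]\le C$. So we may assume $\sum_iG_{ii}^{q'/2}\le Cn$, at a cost of $\delta$ in probability. By Hölder's inequality and (5.7),

$$s_1^{(q)}(A^{-1})\le n^{1/q-1/2}\Big(\sum_i|A^{-1}e_i|^{q'}\Big)^{1/q'}\le \frac{Cn}{\sqrt d} .$$

By [4, Theorem 1.7], a sign matrix of density $p\ge C_0\log n/n$ satisfies $s_1^{(2)}(A)\le C\sqrt{np}$ with probability at least $1-e^{-cnp}$. Interpolating between this bound and (5.1) at $q=1$, by the Riesz–Thorin theorem, gives $s_1^{(q)}(A)\le Cd^{1/q}$. Hence $\kappa_q(A)\le CnL^{1/q-1/2}$. The range $q>2$ follows by transposition. □
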